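# Multiscale Reconstruction of Spectral Images of a Few Unknown Materials at Every Photon Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Poisson observations, at exposure $n$, of an $N\times N\times M$ spectral image in which every pixel is a nonnegative mixture of $K$ unknown spectra. The spectra need not be smooth, separated, or of bounded dynamic range. We construct a polynomial-time estimator and prove an oracle inequality over all recursive dyadic partitions. For fixed $K$ and an image that is constant on an unknown partition with $k$ cells, the squared Hellinger risk is at most
$$\frac1n\Big(k+M+\min\big\{k\sqrt M,\ N\sqrt M,\ (kMn)^{1/3}\big\}\Big)$$
up to polylogarithmic factors. Thus about $k+M$ photons suffice for a fixed accuracy, whereas fitting each cell separately needs about $kM$. The estimator is near-minimax when $n\le (k+M)^3/(kM)$. For $K\ge2$ and $k$ at least logarithmic, the displayed rate, capped at one, is also a lower bound up to polylogarithmic factors for low-degree polynomial estimators, at every exposure. When $n\ge M\min(k,N)^2$ and the parameters are polynomially related, this lower bound extends to all polynomial-time estimators under the bipartite planted clique conjecture.

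**Key words.** spectral imaging, Poisson intensity estimation, linear mixing, Hellinger risk, computational lower bounds

**AMS subject classifications.** 68U10, 62G05, 62C20, 68Q17

## 1. Photon requirements of spectral imaging

A spectral imager divides its photons among pixels and bands, so at high resolution most voxels are empty. Krishnamurthy, Raginsky, and Willett [13] counter this by using one spatial partition for all bands. Their estimator selects the partition by penalized likelihood and fits the spectrum of each cell to the photons in that cell. With $k$ cells and spectra that require all $M$ bands, it pays for $kM$ parameters.

Boundaries are shared across bands because they separate materials, and a scene usually has far fewer materials than cells. The number of unknowns is then of order $k+M$. This paper asks how many photons an efficient algorithm needs when neither the partition nor the materials are known. We also drop the assumption in [13] that the intensity is bounded above and below, since it excludes strong emission lines and dark bands.

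Put
$$R(k)=k+M+\min\big\{k\sqrt M,\ N\sqrt M,\ (kMn)^{1/3}\big\}.\tag{1.1}$$
There are two contributions.

(a) For any fixed number of materials, a polynomial-time estimator has risk $R(k)/n$ up to polylogarithmic factors.

(b) With two materials and $k$ at least logarithmic, this rate cannot be improved by more than such factors in the following senses: by any estimator at low exposure, by low-degree polynomials at any exposure where the rate is below one, and by any efficient estimator at high exposure, assuming the bipartite planted clique conjecture.

For fixed $K\ge2$ and $\sqrt M\le k\le N$ there are three regimes. Logarithmic factors are omitted in the table.

| Exposure | Proposed estimator | Minimax risk |
|---|---|---|
| $k+M\le n\le (k+M)^3/(kM)$ | $(k+M)/n$ | $(k+M)/n$ |
| $(k+M)^3/(kM)\le n\le k^2\sqrt M$ | $(kM/n^2)^{1/3}$ | $(k+M)/n$ |
| $n\ge k^2\sqrt M$ | $k\sqrt M/n$ | $(k+M)/n$ |

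The middle regime comes from the finite photon budget. Ignoring $k$ cells with $m$ photons each costs $km$. Such cells can hide among at most $n/m$ equally bright squares, and learning their spectra from second moments then costs $\sqrt{Mn/m}$. For the worst $m$, both costs equal $(kMn)^{1/3}$.

Sections 1.1 and 1.2 give the model and earlier work. Section 2 describes the estimator, section 3 states the risk bounds, and section 4 counts operations. Section 5 discusses limitations. Proofs are in the appendices.

### 1.1. Problem formulation

Let $N$ be a power of two. For pixels $x\in\{1,\dots,N\}^2$ and bands $\lambda\in\{1,\dots,M\}$ we observe independent counts
$$y(x,\lambda)\sim\mathrm{Poisson}(nf(x,\lambda)),\qquad f\ge0,\qquad \sum_{x,\lambda} f(x,\lambda)\le1,$$
where $n\ge2$ is known. We say that $f$ *has $K$ materials* if
$$f(x,\cdot)=\sum_{a=1}^K\alpha_a(x)\,\nu_a\tag{1.2}$$
for some probability vectors $\nu_a$ and abundances $\alpha_a(x)\ge0$. The loss is $H^2(f,\widehat f)=\sum(\sqrt f-\sqrt{\widehat f}\,)^2$.

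A recursive dyadic partition (RDP) is obtained from the pixel grid by repeatedly quartering squares. For an RDP $\mathcal P$, the image $f_{\mathcal P}$ is obtained by averaging $f$ over each cell, band by band.

Throughout, $L=\lceil\log_2(2nNM)\rceil$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $a\preceq b$ means $a\le Cb$. Operations and inequalities on vectors are coordinatewise. We write $w(I)=\sum_{\lambda\in I}w_\lambda$ and $\|w\|_h^2=\sum_\lambda w_\lambda^2/h_\lambda$. The distance from $w$ to a subspace $V$ in this norm is $\mathrm{dist}_h(w,V)$.

### 1.2. Background review

Penalized likelihood on dyadic partitions was developed by Kolaczyk and Nowak [12] and carried to spectral images in [13]. Cohen and Le Pennec [7] analyze Gaussian mixtures whose components are shared among the cells of a partition. Their bounds concern a global maximizer of a nonconvex likelihood. Salmon, Harmany, Deledalle, and Willett [20] apply a nonlocal Poisson PCA to the data set of [13] and evaluate it experimentally.

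If the partition is known, (1.2) is a low-rank matrix model. Efficient estimators have been analyzed in Frobenius norm [19], in total variation [11], and under anchor conditions on the factors [3]. A total variation bound gives only the square root of the parametric rate for $H^2$. McRae and Davenport [19] identify the obstacle to a Hellinger analysis: the entrywise square root of a low-rank matrix need not have low rank.

Square-root dependence on dimension is known in related problems. Blanchard, Fermanian, and Marienwald [4] pool mean vectors after testing at this scale, under Euclidean loss. Even, Giraud, and Verzelen [9] establish low-degree barriers for Gaussian clustering. Kumar, Pote, and Scarlett [14] cluster discrete distributions that are separated in total variation and can be sampled adaptively. We know of no earlier efficient estimator with the rate (1.1).

Several ingredients are borrowed:

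- Removing the diagonal bias of a Gram matrix appears in [10], trimming heavy rows in [16], and flattening a distribution with pilot samples in [8].
- Our leverage reweighting is a variant of Lewis weights [6], and we use the barycentric spanners of [1].
- The computational lower bounds follow the low-degree method [15, 21] and the reduction approach of [2, 18].

The main new step is an iteration that learns the noise level of every band along with the spectrum. It turns weighted least squares bounds into Hellinger bounds.

## 2. Multiscale estimation with shared spectra

The estimator builds a list of candidate spectra for every dyadic square, using photons from the whole image. It then prunes the quadtree.

Let $\ell=C_0L$ and $b=C_1L^3$ be integers, with $C_0$ and then $C_1$ sufficiently large, and let $A=5000L$. Assign each photon to one of two halves by a fair coin. This gives independent arrays $y^1,y^2\sim\mathrm{Poisson}(F)$, where $F=nf/2$. For a square $Q$, put $F_Q=\sum_{x\in Q}F(x,\cdot)$ and $n_Q=\|F_Q\|_1$.

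### 2.1. Rows and batches

Fix a side length and a power of two $m$ with $1\le m\le n$. The *rows* are the dyadic squares $Q_1,\dots,Q_p$ of that side length that contain at least $2bm$ photons of $y^1$.

Order the photons of each row at random, and take $b$ consecutive groups whose sizes are independent $\mathrm{Poisson}(m)$ variables. A *batch* consists of one group from every row, recorded as wavelength histograms $Y_1,\dots,Y_p$. If a row runs out of photons, its groups are truncated. Apart from this unlikely event, and given the rows, all histograms are independent with
$$Y_j\sim\mathrm{Poisson}(v_j),\qquad v_j=mF_{Q_j}/n_{Q_j}.\tag{2.1}$$

For a positive semidefinite matrix $\Psi$, let $T_j(\Psi)$ be the median of $Y_j^{\top}\Psi Y_j'$ over $8\ell+1$ pairs of batches. It estimates $v_j^\top\Psi v_j$.

### 2.2. Estimation algorithm

We perform one *run* for every side length, every $m$, every row $i$, and every trial rank $K'\in\{1,\dots,M\}$. Within a run, each statistic uses batches that the run has not used before.

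A run starts with $g=(m,\dots,m)$ and $E=Mm$. The vector $g$ is a provisional bound on the variances of $Y_i$, and $E$ measures its slack. While $E\ge\ell$, the following *stage* is repeated.

**Step 1 (screening).** Let $S$ be the set of rows with
$$\sum_\lambda Y_{j\lambda}/g_\lambda\le16M\quad\text{and}\quad T_j(\mathrm{diag}(g)^{-2})\le64(M+M^2/E^2).$$

**Step 2 (subspace learning).** For rounds $t=1,\dots,L+1$, set $p_t=|S|$ and do the following.

(a) Let $I$ be the set of all bands. Repeat these three operations $L+1$ times:

- delete from $S$ the rows with $Y_j(I)>9(g(I)+E)$;
- compute $\widehat\mu=(p_t+M)^{-1}\sum_{j\in S}Y_j$;
- replace $I$ by $\{\lambda\in I:\widehat\mu_\lambda>49g_\lambda\}$.

Put $h_t=g+\widehat\mu$, using the last $\widehat\mu$.

(b) From two batches, form the symmetric part $\widehat\Gamma$ of $\sum_{j\in S}(Y_j/\sqrt{h_t})(Y_j'/\sqrt{h_t})^\top$. Multiply the eigenvectors of its $K'$ largest eigenvalues coordinatewise by $\sqrt{h_t}$, and let $V_t$ be their span.

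(c) Let $\Psi_t$ be the matrix of the quadratic form $\mathrm{dist}_{h_t}^2(\cdot,V_t)$. Remove from $S$ the rows with $T_j(\Psi_t)\le226\sqrt M$. These rows are called *retired*, as opposed to deleted.

**Step 3 (reweighting).** Put $V=\sum_tV_t$, $d=\dim V$, and $h=\max_th_t$. Let $\Pi$ denote the orthogonal projector onto $\mathrm{diag}(h)^{-1/2}V$. While some band has $\Pi_{\lambda\lambda}>h_\lambda d/E$, double $h_\lambda$ and update $\Pi$.

**Step 4 (fitting).** Let $u$ be the positive part of the $\|\cdot\|_h$-projection of $Y_i$ onto $V$. Add $u$ to the list of $Q_i$. Replace $g$ by $u+h/A+E/(2M)$, and then replace $E$ by $E/2$.

A run has at most $L$ stages, each using $O(L^2)$ batches, so $b$ batches are enough.

Finally, add the zero vector to the list of every dyadic square. A candidate image $G$ is specified by an RDP $\mathcal P$ and, for each cell $Q$, a vector $u$ from its list and a multiple $\gamma$ of $1/n$ in $[0,16b]$. For $x\in Q$ it equals
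$$G(x,\cdot)=\gamma u/|Q|+1/(N^2M).$$
Set $\mathrm{pen}(G)=C_2L|\mathcal P|$. There are at most $4^k$ RDPs with $k$ cells, and $e^{O(L)}$ choices per cell. Hence $\sum_Ge^{-\mathrm{pen}(G)}\le1$ for large $C_2$. The estimator is
$$\widehat f=\frac2n\,\widehat G,\qquad \widehat G=\arg\min_G\big\{-\log \mathbb P_G(y^2)+2\,\mathrm{pen}(G)\big\}.\tag{2.2}$$
It does not require knowledge of $K$ or $k$.

## 3. Error analysis

### 3.1. A class of mixed-material images

For $k\le N^2$, let $\mathcal S(k,K)$ be the class of images that have $K$ materials and are constant on the cells of some RDP with at most $k$ cells. Different cells may contain different mixtures, and no cell needs to be pure.

### 3.2. Upper bound on the risk

**Theorem 3.1.** *Let $f$ satisfy (1.2). Let $\mathcal P$ be any RDP, and let $r\in\{1,\dots,K\}$ bound the number of materials present in any one of its cells. Then*
$$\mathbb E\,H^2(f,\widehat f)\le CL\,H^2(f,f_{\mathcal P})+(CKL)^{r+10}\,\frac{R(|\mathcal P|)}n.$$

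The proof is in Appendix A. The factor multiplying $R$ is polylogarithmic for fixed $K$. It is polynomial in $K$ and $L$ when the number of materials per cell is bounded.

For fixed $K$, the risk on $\mathcal S(k,K)$ is therefore at most $\delta$ once $n$ exceeds a polylogarithmic multiple of
$$\frac{k+M}{\delta}+\frac{\sqrt{kM}}{\delta^{3/2}}.$$

The theorem also applies to images that are not piecewise constant. Suppose that RDPs with $k$ cells approximate $f$ with squared error $O(1/k)$, the usual order for images with Lipschitz boundaries. For fixed $K$, optimizing over $k$ gives $M^{1/4}n^{-1/2}+M/n$ up to polylogarithmic factors. A charge of $M$ parameters per cell gives $M^{1/2}n^{-1/2}$.

### 3.3. Lower bounds on the risk

Call an estimator *cellwise* if it is constant on the cells of a data-dependent RDP, and its value on a cell $Q$ is a function of $Q$ and the counts in $Q$. The partition may depend on all the data. For a fixed penalty, the estimator of [13] is cellwise.

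**Theorem 3.2.** *Let $4L\le k\le N^2$.*

*(a) The minimax risk satisfies*
$$c\min\Big\{1,\frac{k+M}n\Big\}\le\inf_{\widetilde f}\sup_{f\in\mathcal S(k,K)}\mathbb E\,H^2(f,\widetilde f)\le CKL\,\frac{k+M}n.$$

*(b) If $M$ exceeds an absolute constant, every cellwise estimator has maximum risk at least $c\min\{1,kM/n\}$ on $\mathcal S(k,1)$.*

The proof is in Appendix B. If $n\le(k+M)^3/(kM)$, then $R(k)\le2(k+M)$. So for fixed $K$ and $k+M\le n\le(k+M)^3/(kM)$, the estimator (2.2) is near-minimax, with no complexity assumption.

The next theorem addresses the last term of (1.1). Its second part uses the following hypothesis [5, Conjecture 2.3].

**Bipartite planted clique conjecture.** Let $p$ and $M$ tend to infinity and be polynomially related, with $\kappa=o(\sqrt p)$ and $s=o(\sqrt M)$. Consider a $p\times M$ matrix of independent fair bits, and the same matrix with a uniformly chosen $\kappa\times s$ submatrix set to one. No randomized polynomial-time test distinguishes the two with error probabilities tending to zero.

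**Theorem 3.3.** *Let $4L\le k\le N^2$.*

*(a) Let $\varphi(y)\in\mathbb R^{N^2M}$ have coordinates that are polynomials of degree at most $D\ge1$ in the counts. Then, for every $n$,*
$$\sup_{f\in\mathcal S(k,2)}\mathbb E\,\|\varphi(y)-\sqrt f\|_2^2\ge\frac{c}{L\sqrt D}\min\Big\{1,\frac{R(k)}n\Big\}.$$

*(b) Assume the bipartite planted clique conjecture. Let $n,N,M,k$ tend to infinity and be polynomially related, with $n\ge M\min(k,N)^2$. Then no randomized polynomial-time estimator has maximum risk $o(R(k)/(nL^2))$ on $\mathcal S(k,2)$.*

The proof is in Appendix C. When $\varphi\ge0$, the loss in (a) is $H^2(f,\varphi^2)$. Part (a) is unconditional, but it concerns a restricted class of estimators that does not contain (2.2). Outside the range of (b), it is evidence of computational optimality and not a proof of it.

## 4. Computational complexity

There are $O(N^2ML)$ runs, each with at most $L$ stages. A stage uses $L+1$ eigendecompositions of size $M\times M$. Step 3 makes at most $ML$ doublings, because $h_\lambda\ge E/M$ at the start and a band is doubled only while $h_\lambda<E$.

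The criterion (2.2) is additive over cells. It is minimized exactly by finding the best pair $(u,\gamma)$ for each square and then pruning from the leaves upward, as in [12, 13]. The total number of arithmetic operations and eigendecompositions is polynomial in $n$, $N$, and $M$, with an exponent that does not depend on $K$.

## 5. Discussion

For a fixed number of materials, the photon costs of spatial and spectral detail add, and an efficient algorithm achieves this at low exposure. As the exposure grows, small regions of a rare material become statistically recoverable before low-degree methods can find them.

Some questions remain open. Theorem 3.1 permits arbitrary spatial structure, but it needs (1.2) to hold exactly and does not cover blurred or coded observations. Its logarithmic exponent grows with $r$, and we do not claim that its dependence on $K$ is sharp. We have no planted clique reduction that matches (1.1) in the middle regime. The estimator also makes no use of spectral smoothness, so the method of [13] can be better when spectra have very few pieces. The constants were chosen for the proof, and we report no numerical experiments.

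## Appendix A. Proof of Theorem 3.1

### A.1. Deviation inequalities

Let $P_s$ be independent Poisson variables with means $\pi_s$.

**(P1)** If $X=\sum_sw_sP_s$ with $0\le w_s\le w$, then $|\sqrt X-\sqrt{\mathbb EX}|\le\sqrt{w\ell}$ with probability at least $1-2e^{-\ell}$.

By convexity, the moment generating function of $X/w$ is at most that of a Poisson variable with the same mean. The claim follows from Chernoff's bound and $x\log(x/\pi)-x+\pi\ge(\sqrt x-\sqrt\pi)^2$.

**(P2)** Let $B_s$ be fixed $d_1\times d_2$ matrices with $\|B_s\|\le\tau$. Suppose that $\|\sum\pi_sB_sB_s^\top\|$ and $\|\sum\pi_sB_s^\top B_s\|$ are at most $\sigma^2$. Then, with probability at least $1-(d_1+d_2)e^{-\ell}$,
$$\Big\|\sum_s(P_s-\pi_s)B_s\Big\|\preceq\sigma\sqrt\ell+\tau\ell.$$
This is the matrix Bernstein inequality [22, Theorem 1.6], applied to Bernoulli sums that converge to the $P_s$.

**(P3)** Under (2.1), put $q=v_j^\top\Psi v_j$ and $\sigma=\|\Sigma^{1/2}\Psi\Sigma^{1/2}\|_F$, where $\Sigma=\mathrm{diag}(v_j)$. Then $|T_j(\Psi)-q|\le q/2+8\sigma$ with probability at least $1-e^{-\ell}$.

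Indeed, $Y_j^\top\Psi Y_j'$ has mean $q$ and variance $\sigma^2+2v_j^\top\Psi\Sigma\Psi v_j\le\sigma^2+2\sigma q$. By Chebyshev's inequality, it violates the bound with probability at most $1/4$. Hoeffding's inequality gives the claim for the median.

For a fixed side length, condition on the photon counts of $y^1$ in the squares. The wavelengths in $Q$ are then independent with law $F_Q/n_Q$. Extend each such sequence by further independent draws, so that (2.1) holds exactly. A row uses $\mathrm{Poisson}(bm)$ photons. Since $b\ge6\ell$, (P1) shows that this number is at most $2bm$, in which case the extension is never used.

Below, (P1)–(P3) are applied conditionally on earlier batches, a polynomial number of times in total over all runs. We also apply (P1) to the count of every dyadic square. For large $C_0$, all these inequalities hold on an event $\Omega$ of probability at least $1-1/n$, independent of $y^2$. Sections A.2–A.4 take place on $\Omega$.

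### A.2. One stage

Fix a run with $K'=\min(K,M)$, and write $v=v_i$. By (1.2), the vectors $v_j$ span a space of dimension at most $K'$.

Call row $j$ a *companion* if $v_j\le2v+1/M$. Fix any representation $v=\sum_j\omega_jv_j$ supported on companions. All $v_j$ have sum $m$, so $\|\omega\|_1\ge1$. For a sufficiently large $C_3\ge C_0$, put
$$\varepsilon=C_3KL^2\Big(1+\|\omega\|_2^2M+\min\big\{\|\omega\|_2^2\sqrt{Mp},\ \|\omega\|_1^2\sqrt M\big\}\Big).\tag{A.1}$$
In particular $\varepsilon\ge\ell$. Call $g$ an *$E$-envelope* if
$$g\ge E/M,\qquad\|(v-g)_+\|_g^2\le E,\qquad\|(g-4v)_+\|_1\le2E.\tag{A.2}$$

**Lemma A.1.** *If a stage starts with an $E$-envelope and $E\ge\varepsilon$, then its outputs satisfy*
$$\|(h-600v)_+\|_1\le600LE\qquad\text{and}\qquad\|u-v\|_h^2\le\varepsilon.$$

*Proof.* Let $\rho=(v-g)_+$. By (A.2), $\|\rho/g\|_2^2\le M$. A companion satisfies $v_j\le3g+2\rho\le4g+\rho^2/g$. Therefore, for every set $I$ of bands, it satisfies
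$$\|v_j/g\|_2\le5\sqrt M,\qquad\|v_j/g\|_1\le5M,\qquad v_j(I)\le4g(I)+E.\tag{A.3}$$

*Screening.* The weights $1/g_\lambda$ are at most $M/\ell$. By (P1), every companion passes the first test of Step 1, and every row that passes has
$$\|v_j/g\|_1\le25M.\tag{A.4}$$
In the second test, $q=\|v_j/g\|_2^2$ and $\sigma\le\sqrt q\,M/E$. By (P3),
$$|T_j-q|\le\tfrac34q+64M^2/E^2.$$
Hence every companion passes, and every row that passes has
$$\|v_j/g\|_2\le28\sqrt M\qquad\text{provided }E\ge\sqrt M.\tag{A.5}$$

*Step 2(a).* Fix a round $t$ and put $\bar p=p_t+M$. Let $\mu=\bar p^{-1}\sum_{j\in S}v_j$ for the current set $S$. This vector can only decrease during the round. Since $\ell/\bar p\le E/M\le g$, (P1) gives
$$|\sqrt{\widehat\mu}-\sqrt\mu|\le\sqrt g.\tag{A.6}$$

Let $I_0\supseteq\dots\supseteq I_L$ be the sets used for deletion, and put $\beta_s=g(I_s)+E$. By (A.3) and (P1), no companion is deleted, and each row surviving pass $s$ has $v_j(I_s)\le16\beta_s$. After that pass, (A.6) shows that $\mu\ge36g$ on $I_{s+1}$ and $\mu\le64g$ on $I_s\setminus I_{s+1}$. Thus
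$$\beta_{s+1}\le\mu(I_s)/36+E\le\beta_s/2+E.$$
By (A.2), $\beta_0\le4m+3E$, and so $\beta_L\le5E$.

The final $\mu$ therefore satisfies $\mu(I_L)\le80E$, and $\mu\le64g$ outside $I_L$. Using (A.6) once more,
$$\mu\le2h_t,\qquad g\le h_t\le3g+2\mu\le131g+\zeta_t,\tag{A.7}$$
where $\zeta_t\ge0$ and $\|\zeta_t\|_1\le160E$.

*Step 2(b).* Let $X$, $Z$, and $Z'$ be the matrices with rows $v_j/\sqrt{h_t}$, $(Y_j-v_j)/\sqrt{h_t}$, and $(Y_j'-v_j)/\sqrt{h_t}$, for $j\in S$. By (A.4) and (A.7), the variances of the entries of $Z$ have row sums at most $25M$ and column sums at most $2\bar p$. One photon changes an entry by at most $\sqrt{M/\ell}$. So (P2) gives
$$\|Z\|^2\preceq\ell\bar p,\qquad\|Z^\top w\|_2^2\preceq\ell M\tag{A.8}$$
for any fixed unit vector $w$, and the same holds for $Z'$. We use the second bound for the coordinate vectors and for an orthonormal basis of the column space of $X$, which has dimension at most $K'$.

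Let $z_j'$ be the rows of $Z'$. Conditionally on $Z'$, the matrix $Z^\top Z'$ has the form in (P2), with coefficients $h_{t\lambda}^{-1/2}e_\lambda z_j'^\top$. Here $\tau\preceq M$ and
$$\sigma^2\le\max\big\{2\bar p\max_j\|z_j'\|_2^2,\ 25M\|Z'\|^2\big\}\preceq\ell M\bar p.$$
Hence $\|Z^\top Z'\|\preceq\ell\sqrt{M\bar p}$. For every unit vector $w\in\mathbb R^M$, it follows that
$$\big|w^\top\widehat\Gamma w-\|Xw\|_2^2\big|\le C\|Xw\|_2\sqrt{K\ell M}+C\ell\sqrt{M\bar p}\le\tfrac12\|Xw\|_2^2+\eta_t,$$
where $\eta_t=CL(KM+\sqrt{Mp_t})$.

Since $X$ has rank at most $K'$, all eigenvalues of $\widehat\Gamma$ after the first $K'$ are at most $\eta_t$. A unit vector $w$ orthogonal to the leading $K'$ eigenvectors thus has $\|Xw\|_2^2\le4\eta_t$. Consequently, for all real coefficients $a_j$,
$$\mathrm{dist}_{h_t}^2\Big(\sum_{j\in S}a_jv_j,V_t\Big)\le4\eta_t\|a\|_2^2,\qquad\sum_{j\in S}\mathrm{dist}_{h_t}^2(v_j,V_t)\le4K\eta_t.\tag{A.9}$$
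The second inequality uses the rank bound again.

In round 1, the set $S$ contains all companions. Distances decrease when $h$ or $V$ grows, so
$$\mathrm{dist}_h^2(v,V)\preceq L\|\omega\|_2^2\big(KM+\sqrt{Mp}\big).\tag{A.10}$$

*Step 2(c).* In this paragraph, suppose that $E\ge\sqrt M$. In (P3) for $\Psi_t$, we have $\sigma\le\|v_j/h_t\|_2\le28\sqrt M$ by (A.5). A retired row therefore has squared distance at most $900\sqrt M$ from $V_t$. A row that stays has squared distance at least $\sqrt M$. By (A.9),
$$p_{t+1}\le4K\eta_t/\sqrt M\le CKL\big(K\sqrt M+\sqrt{p_t}\big)\le p_t/4+CK^2L^2\sqrt M.$$
Since $p_1\le4^L$, we obtain $p_{L+1}\preceq K^2L^2\sqrt M$ and $\eta_{L+1}\preceq KL^2M$.

Every companion either is retired before round $L+1$ or takes part in Step 2(b) of that round. Split $\sum\omega_jv_j$ accordingly. The triangle inequality for the first part and (A.9) for the second give
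$$\mathrm{dist}_h^2(v,V)\preceq\|\omega\|_1^2\sqrt M+KL^2M\|\omega\|_2^2.\tag{A.11}$$

If the minimum in (A.1) is its second entry, then $E\ge\varepsilon\ge\sqrt M$ and (A.11) applies. Otherwise we use (A.10). In both cases $\mathrm{dist}_h^2(v,V)\le\varepsilon/2$.

*Reweighting.* Let the columns of $W$ be a basis of $V$, and put $\Phi=\log\det(W^\top\mathrm{diag}(h)^{-1}W)$. Doubling $h_\lambda$ adds $h_\lambda$ to $\|h\|_1$. By the matrix determinant lemma, it changes $\Phi$ by
$$\log(1-\Pi_{\lambda\lambda}/2)\le-h_\lambda d/(2E).$$
No coordinate grows by more than a factor $2M$ (see section 4), so $\Phi$ falls by at most $d\log(2M)$ in total. The added mass is therefore at most $2LE$. With (A.7) and (A.2), this gives
$$\|(h-524v)_+\|_1\le262E+160(L+1)E+2LE\le600LE,$$
which proves the first assertion.

*Fitting.* We now have $\Pi_{\lambda\lambda}/h_\lambda\le d/E$ in every band. Since $v\le2h+\rho^2/g$,
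$$\sum_\lambda v_\lambda\Pi_{\lambda\lambda}/h_\lambda\le2d+(d/E)E=3d.$$
Apply (P2) with coefficients $h_\lambda^{-1/2}\Pi e_\lambda$, taking $\sigma^2=3d$ and $\tau^2=d/E\le d/\ell$. The projection of $Y_i-v$ onto $V$ has squared $\|\cdot\|_h$-norm $O(d\ell)=O(KL^2)$, which is at most $\varepsilon/2$. Taking a positive part does not increase the distance to $v$. Pythagoras' theorem now gives $\|u-v\|_h^2\le\varepsilon$. ∎

### A.3. Iterating the stages

**Lemma A.2.** *The list of $Q_i$ contains a vector $u$ with $H^2(u,v)\le\min\{m,4A\varepsilon\}$.*

*Proof.* The initial $g$ is an $Mm$-envelope. Suppose that a stage starts with an $E$-envelope and $E\ge2A\varepsilon$. We show that $g^+=u+h/A+E/(2M)$ is an $E/2$-envelope.

The first condition in (A.2) is immediate. The second follows from
$$\|(v-g^+)_+\|_{g^+}^2\le A\|u-v\|_h^2\le E/2.$$
For the third, use $u\le v+h/A+A(u-v)^2/(4h)$ and Lemma A.1:
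$$\|(g^+-4v)_+\|_1\le\frac2A\,600LE+\frac{A\varepsilon}4+\frac E2\le E.$$

Next we bound $H^2(u,v)$ at such a stage. Where $h\le Av$, we have $(\sqrt u-\sqrt v)^2\le A(u-v)^2/h$. Elsewhere $h\le2(h-600v)$, and
$$(\sqrt u-\sqrt v)^2\le|u-v|\le A(u-v)^2/h+h/(4A).$$
Summing over bands gives $H^2(u,v)\le A\varepsilon+300LE/A\le E$.

By induction, this holds at every stage with $E\ge2A\varepsilon$, and the last of these has $E<4A\varepsilon$. If there is no such stage, then $m\le Mm<2A\varepsilon$. The zero vector, whose error is $m$, covers this case and also gives the other entry of the minimum. ∎

### A.4. Summing over the cells

Let $k=|\mathcal P|$. For a cell $Q$, let $\Delta_Q$ be the least value of $H^2(F_Q,\gamma u)$ over its list and the grid of $\gamma$. If $n_Q<8b$, the zero vector gives $\Delta_Q<8b$.

Otherwise, let $m$ be the power of two with $8bm\le n_Q<16bm$. By (P1), $Q$ contains at least $n_Q/4\ge2bm$ photons, so it is a row for this $m$. Take $u$ from Lemma A.2. It has $\|u\|_1\le4m$, because $H^2(u,v)\le m$. Rounding $n_Q/m$ down to the grid thus changes $\gamma u$ by at most $4$ in $\ell_1$-norm. Since $H^2$ is homogeneous and is bounded by the $\ell_1$-distance,
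$$\Delta_Q\preceq b\min\{m,A\varepsilon\}.\tag{A.12}$$

It remains to choose $\omega$ for each cell. Sort these cells into $O(L^2)$ *groups* by side length and $m$. For a cell in a given group, write its row vector as $m\sum_a\bar\alpha_a\nu_a$, where $\bar\alpha$ is a probability vector with at most $r$ nonzero entries. The *type* of the cell consists of the support of $\bar\alpha$ and the integers $\min\{\lfloor\log_2(1/\bar\alpha_a)\rfloor,L+r\}$ on that support. The number of types is at most
$$(eK/r)^r(L+r+1)^r\le(3eKL)^r.$$
Two cells of the same group and type are companions of each other, because $mr2^{-L-r}\le1/M$.

The vectors of one type span a space of dimension at most $r$. Choose from them a basis of maximal volume. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. Remove the cells of the basis and repeat until none remain.

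A cell removed at step $t$ has such a representation in each of $t$ disjoint bases. Their average $\omega$ satisfies $\|\omega\|_1\le r$ and $\|\omega\|_2^2\le r/t$. At most $r$ cells are removed at each step. The sum of $\|\omega\|_2^2$ over a group is therefore $O(\Theta)$, where $\Theta=r^2L(3eKL)^r$.

The array $y^1$ has at most $2bn$ photons, so $p\le\min\{N^2,n/m\}$. By (A.1) and (A.12), the sum of $\Delta_Q$ over a group is at most
$$CbKL^3\Theta\Big(k+M+\min\big\{k\sqrt M,\ N\sqrt M,\ \sqrt{Mn/m},\ km\big\}\Big).$$
For every $m$,
$$\min\big\{km,\sqrt{Mn/m}\big\}\le(km)^{1/3}\big(\sqrt{Mn/m}\big)^{2/3}=(kMn)^{1/3}.$$
Summing over groups gives
$$\sum_{Q\in\mathcal P}\Delta_Q\le(CKL)^{r+9}R(k).\tag{A.13}$$

### A.5. Selecting the partition

Condition on the lists. We use the Li–Barron inequality [17, 12] in the form
$$\mathbb E\,H^2(F,\widehat G)\le\min_G\big\{\mathrm{KL}(F,G)+2\,\mathrm{pen}(G)\big\},\tag{A.14}$$
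where $\mathrm{KL}(F,G)=\sum(F\log(F/G)-F+G)$. To verify it, note that $\mathbb E\sqrt{\mathbb P_G(y^2)/\mathbb P_F(y^2)}=e^{-H^2(F,G)/2}$. Therefore
$$\mathbb E\sum_Ge^{H^2(F,G)/2-\mathrm{pen}(G)}\sqrt{\mathbb P_G(y^2)/\mathbb P_F(y^2)}\le1.$$
Keep only the term $G=\widehat G$, apply Jensen's inequality, and use (2.2).

Every candidate has $F/G\le nN^2M$. The elementary inequality $x\log x-x+1\preceq(1+\log_+x)(\sqrt x-1)^2$ then gives $\mathrm{KL}(F,G)\preceq LH^2(F,G)$.

On $\Omega$, the candidate built from $\mathcal P$ and the choices of section A.4 has
$$H^2(F,G)\preceq H^2(F,F_{\mathcal P})+\sum_Q\Delta_Q+1.$$
Off $\Omega$, the one-cell candidate with $u=0$ bounds (A.14) by $O(Ln)$, which contributes $O(L)$ to the expectation. Insert (A.13) and multiply by $2/n$. ∎

## Appendix B. Proof of Theorem 3.2

### B.1. Minimax risk

Consider $d$ independent Poisson variables whose means are independently $0$ or $a^2=\min\{1,n/d\}$, with equal probability. A zero count has probability at least $1/e$ under either mean. Also $z^2+(a-z)^2\ge a^2/2$ for every real $z$. The Bayes risk for estimating the square roots of the means is therefore at least $da^2/(4e)=\min\{d,n\}/(4e)$.

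This experiment occurs in $\mathcal S(k,1)$ in two ways:

- with $d=M$, as the band totals of a spatially constant image;
- with $d\ge k/4$, as the totals over equal dyadic squares of an image with a flat spectrum.

In each case the totals are sufficient statistics, and summing coordinates does not increase $H$. This proves the lower bound.

For the upper bound we may assume $K\le M$, since every image has $M$ materials. Round the $kK$ cell abundances and the $KM$ spectral values to $O(L)$ bits each, so that $nf$ changes by at most $1$ in $\ell_1$-norm. Add $1/(N^2M)$ to every voxel. Over all RDPs this gives at most $\exp(CKL(k+M))$ candidates, one of which has Kullback–Leibler divergence $O(L)$ from $nf$. Apply (A.14) to $y$ with a constant penalty.

### B.2. Cellwise estimators

Take a corner square with $4^j$ pixels, where $4^j$ is the largest power of four not exceeding $k/4$. Light one pixel in each of its $\kappa=4^{j-1}$ dyadic $2\times2$ blocks, and leave the rest of the image dark. Give every lit pixel the count intensity $a^2\mathbf 1_I$, where $I$ is a uniformly random set of bands and $a^2=\min\{1,n/(\kappa M)\}$. The image needs at most $4^j+3L\le k$ cells, so it lies in $\mathcal S(k,1)$.

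Fix a lit pixel $x$, and consider the value that the estimator would use if $\{x\}$ were a cell. Given the counts at $x$, the empty bands belong to $I$ independently, each with probability in $[1/4,1/2]$. Each empty band therefore contributes a loss of at least $a^2/4$ with probability at least $1/4$, independently of the others.

By Hoeffding's inequality, for large $M$ the following both hold with probability at least $1/2$: $M/4\le|I|\le3M/4$, and the loss of this value is at least $ca^2M$.

If $\{x\}$ is not a cell, the estimate is the same at $x$ and at a dark pixel of its block. The loss on the block is then at least $a^2|I|/2$. Whichever partition is chosen, each block thus has expected loss at least $ca^2M$. Sum over the blocks and divide by $n$. ∎

## Appendix C. Proof of Theorem 3.3

In this appendix $F=nf$.

### C.1. Polynomial estimators

Let $\varrho$ be $n$ times the supremum in the theorem. Replacing $\varphi$ by $|\varphi|$ can only reduce the loss, so Theorem 3.2(a) gives
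$$\varrho\ge c\min\{n,k+M\}.\tag{C.1}$$

Let $\kappa$ be the largest power of four not exceeding $k/(4L)$, and set
$$\Lambda=\min\big\{\kappa\sqrt M,\ N\sqrt M,\ (\kappa Mn)^{1/3},\ n\big\},\qquad m=\frac{\Lambda}{8\kappa\sqrt D}.$$
By (C.1), it is enough to prove $\varrho\ge c\kappa m$, and we may assume $\kappa m\ge1$.

Let $p$ be the smallest power of four that is at least $\max\{\kappa,\Lambda^2/M\}$, and put $s=\max\{1,\kappa/\sqrt p\}$. The definition of $\Lambda$ gives
$$p\le N^2,\qquad pm\le n/2,\qquad ms\le\sqrt M/(8\sqrt D).\tag{C.2}$$

*The prior.* Divide the image into $p$ equal squares, arranged in $\kappa$ groups of equal size. In each group, choose one square uniformly and give it an independent random sign. Give all other squares the value zero. This defines $\xi\in\{0,\pm1\}^p$.

Let $\sigma$ be independent and uniform on $\{\pm1\}^M$. Put $\vartheta=pm/(N^2M)$ and
$$F(x,\lambda)=\vartheta\big(1+\xi_{Q(x)}\sigma_\lambda/2\big),$$
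where $Q(x)$ is the square containing $x$. Every pixel is a nonnegative mixture of the two spectra proportional to $1\pm\sigma/2$. At most $1+3\kappa\log_2N\le k$ cells are needed, and $\sum F\le n$. So $F/n$ and the constant image $\vartheta/n$ both belong to $\mathcal S(k,2)$.

*Overlap moments.* Put $W=(F-\vartheta)/\sqrt\vartheta$. Direct calculation gives
$$\|W\|_2^2=\kappa m/4,\qquad\langle\sqrt F-\sqrt\vartheta,W\rangle\ge\kappa m/10.\tag{C.3}$$
For an independent copy $W'$, let
$$O=\langle W,W'\rangle=\frac m{4M}\langle\xi,\xi'\rangle\langle\sigma,\sigma'\rangle.$$
Its odd moments vanish.

The variable $\langle\xi,\xi'\rangle$ is a sum of $\kappa$ independent symmetric terms, each equal to $\pm1$ with total probability $\kappa/p$ and to zero otherwise. Thus
$$\mathbb E\cosh(\langle\xi,\xi'\rangle/s)\le\exp\big(\kappa^2p^{-1}(\cosh(1/s)-1)\big)\le2,$$
and so $\mathbb E\langle\xi,\xi'\rangle^{2j}\le2(2j)!\,s^{2j}$. Also $\mathbb E\langle\sigma,\sigma'\rangle^{2j}\le(2j-1)!!\,M^j\le(jM)^j$. By (C.2), $\mathbb E\,O^{2j}\le2(2j)!\,1024^{-j}$ for $1\le j\le D$. Hence
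$$\sum_{j=0}^D\frac{\mathbb E\,O^{j+1}}{j!}\le\sum_{j\ge1}4j\,1024^{-j}\le\frac1{100}.\tag{C.4}$$

*Correlation bound.* Let $\psi=\sqrt n\,\varphi-\sqrt\vartheta$. Under the constant image, $\mathbb E_0\|\psi\|_2^2\le\varrho$. Expand each coordinate of $\psi$ in the product Charlier polynomials $\mathcal C_\beta$, $|\beta|\le D$, which are orthonormal under that image. They satisfy $\mathbb E_F\,\mathcal C_\beta=W^\beta/\sqrt{\beta!}$.

Average over the prior and apply the Cauchy–Schwarz inequality jointly over voxels $z$ and multi-indices $\beta$:
$$\mathbb E\langle\psi,W\rangle\le\sqrt\varrho\,\Big(\sum_z\sum_{|\beta|\le D}\frac{(\mathbb E\,W_zW^\beta)^2}{\beta!}\Big)^{1/2}=\sqrt\varrho\,\Big(\sum_{j=0}^D\frac{\mathbb E\,O^{j+1}}{j!}\Big)^{1/2}\le\frac{\sqrt\varrho}{10}.$$
Combining this with (C.3),
$$\frac{\kappa m}{10}\le\mathbb E\langle\sqrt F-\sqrt n\,\varphi,W\rangle+\mathbb E\langle\psi,W\rangle\le\sqrt\varrho\,\Big(\frac{\sqrt{\kappa m}}2+\frac1{10}\Big).$$
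Since $\kappa m\ge1$, we obtain $\varrho\ge\kappa m/36$. This proves (a).

### C.2. Reduction from bipartite planted clique

Let $P$ be the largest power of two not exceeding $\min(k,N)$. Put $p=P^2$, $\kappa=\lfloor P/(4L)\rfloor$, and $s=\lfloor\sqrt M/L\rfloor$. These parameters satisfy the conditions of the conjecture.

Given a $p\times M$ bit matrix, identify its rows with the $p$ equal squares of the image and its columns with the bands. Replace each one by the count $0$. Replace each zero by an independent $\mathrm{Poisson}(\log2)$ count conditioned to be positive. Scatter the photons uniformly over the pixels of their square. This sampling can be done in polynomial time with negligible total variation error.

A fair bit becomes exactly a $\mathrm{Poisson}(\log2)$ variable. The null hypothesis therefore produces data from a known constant image $F_0$, whose total is $pM\log2\le n$.

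Under the alternative, given the planted submatrix, the data come from an image $F_1$ that equals $F_0$ except that $s$ bands are dark in $\kappa$ squares. Both $F_0/n$ and $F_1/n$ lie in $\mathcal S(k,2)$, and $H^2(F_0,F_1)=\kappa s\log2$.

Suppose that a polynomial-time estimator $\widetilde f$ has maximum risk $o(R(k)/(nL^2))$. Since $n\ge\max(k,M)$, Theorem 3.2(a) forces $k+M=o(R(k))$. Hence $R(k)\preceq P\sqrt M$, and the risk is $o(\kappa s/n)$.

Reject the null hypothesis when $H^2(n\widetilde f,F_0)>\frac14\kappa s\log2$. By the triangle inequality for $H$ and Markov's inequality, both error probabilities tend to zero. This contradicts the conjecture. ∎
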